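\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{apptheorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ha}{\mathcal{H}_{\mathcal{A}}}

\title{On the Test-Set Variance of Calibrated Trainings:\\
One Short Proof for Any Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{jordan2024} showed that a class-wise calibrated training algorithm must
vary in test-set accuracy from run to run, giving an exact formula for two
classes and a lower bound for $k$ classes. We simplify the proof of this result.
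(1)~We obtain both statements from a single application of the Cauchy--Schwarz
inequality to the $k-1$ wrong labels. The binary formula is the case in which the
sum has one term.
(2)~We use calibration only once, to equate accuracy with the rate at which two
runs agree, so this equality can replace it as the hypothesis.
(3)~The same calculation shows that the binary formula is an upper bound for
every $k$. Both bounds are attained.
\end{abstract}

\section{Introduction}

Training a network twice with different random seeds gives two different
test-set accuracies. \citet{jordan2024} traced this variation to class-wise
calibration, a property that ensembles of trained networks approximately have
\citep{jiang2022}. For a calibrated algorithm with mean error $\err(\A)$ and a
test-set of size $n$, the expected variance between runs is at least
$\err(\A)/(nk)$. When $k=2$ it is exactly $\err(\A)/(2n)$ plus a term for the
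variance on the underlying distribution. These are Theorems~4 and~3 of that
paper, and together they form its main theoretical result.

The two statements were proved separately. Each proof rests on two variance
lemmas, and each evaluates both the error rate and the example-wise variance by
conditioning on the ensemble's confidence. The $k$-class proof then sorts the
confidences, shows by cases that $t\mapsto t(1-t)$ preserves their order, and
applies Chebyshev's sum inequality. This suggests two questions.
\begin{enumerate}
\item Is there one short argument that gives both the formula and the bound?
\item How much of the calibration assumption is needed?
\end{enumerate}
Our answers are as follows.
\begin{itemize}
\item Both statements follow from the fact that two runs which are both wrong
choose the same label with probability at least $1/(k-1)$.
(Section~\ref{sec:main})
\item It is enough that the error rate equal the disagreement rate between two
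runs. For the binary formula this condition is also necessary.
(Section~\ref{sec:dis})
\end{itemize}
The proof of the main result consists of Lemma~\ref{lem:expand} and the two
displays of Appendix~\ref{app:main}. It invokes no result from earlier papers.

\subsection{Related work}

The closest work is \citet{jordan2024}, whose theorems we reprove. Our
Lemma~\ref{lem:expand} is Lemma~2 of that paper. We obtain it from the same
expansion of a square, but condition on the trained network, which makes the
separate covariance lemma unnecessary.

\citet{nakkiran2020} observed that the disagreement rate of two trained networks
is close to their error rate. \citet{jiang2022} derived this equality from
class-wise calibration, and \citet{kirsch2022} simplified the derivation by
writing it as an equality of accuracy and predicted accuracy. Our
Equation~\ref{eq:cal} is their result in that form.

Work on majority votes studies the probability that two classifiers are both
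wrong, called the joint error or tandem loss. For two classes it equals the error
minus half the disagreement \citep{lacasse2007,masegosa2020}. For $k$ classes,
\citet[Lemma~4]{theisen2023} bound it by $2(k-1)/k$ times that quantity, and
\citet{kim2024} refine their analysis using the probability that two wrong
answers differ. Our Cauchy--Schwarz step, averaged over examples, is equivalent
to the lemma of Theisen et al., so that inequality is not new. Our contribution
is to see that it accounts for both of Jordan's theorems, a connection we have
not found in the literature, and to reduce the whole derivation to a few lines.

\section{Setup}

\textbf{Notation.} We keep the notation of \citet{jordan2024}. Examples $(x,y)$
are drawn from a distribution $\D$ on $\mathcal X\times\{1,\dots,k\}$, with
$k\ge2$. A run of the training algorithm $\A$ returns a classifier $h\sim\ha$,
independent of the test-set $S=((x_i,y_i))_{i=1}^n\sim\D^n$. Put
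\[
\err_S(h)=\frac1n\sum_{i=1}^n 1\{h(x_i)\ne y_i\},\qquad
\err(h)=P_{(x,y)\sim\D}(h(x)\ne y),\qquad
\err(\A)=\E_h[\err(h)].
\]
We take $h(x)$ to be jointly measurable in $h$ and $x$. All variables below are
bounded, so expectations may be taken in any order.

Let $q_c=q_c(x)=P_h(h(x)=c)$ be the fraction of runs that give $x$ the label
$c$. Then $q_y$ is the fraction that classify $(x,y)$ correctly, and the error on
this example is a Bernoulli variable of variance $q_y(1-q_y)$. Averaging over
$(x,y)\sim\D$, we have $\err(\A)=\E[1-q_y]$, and we define
\[
v=\E[q_y(1-q_y)].
\]

\begin{definition}[\citealp{jiang2022}]
The algorithm $\A$ is \textbf{class-wise calibrated} if $P(y=c\mid q_c)=q_c$
almost surely, for each class $c$.
\end{definition}

\section{The variance of a calibrated training}

\subsection{Wrong answers must often coincide}
\label{sec:main}

Our main statement covers every number of classes (proof in
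Appendix~\ref{app:main}).

\begin{theorem}
\label{thm:main}
If $\A$ is class-wise calibrated, then for all $k\ge2$ and $n\ge1$,
\begin{equation}
\label{eq:main}
\E_S\big[\Var_h(\err_S(h))\big]\;\ge\;\frac{\err(\A)}{nk}
+\Big(1-\frac1n\Big)\Var_h(\err(h)),
\end{equation}
with equality when $k=2$.
\end{theorem}

The equality is Theorem~3 of \citet{jordan2024}. Dropping the last term, which is
nonnegative, gives Theorem~4 of that paper.

Here is the idea. Expanding the variance reduces the theorem to
$\err(\A)\le kv$. Show one random example to two independent runs. Then $v$ is
the probability that the first is wrong and the second is right. Under
calibration, $v$ is also the probability that they give the same wrong answer.
There are only $k-1$ wrong answers, so the probability that both runs are wrong
is at most $(k-1)v$. Hence the first run is wrong with probability at most
$v+(k-1)v$. When $k=2$, two wrong answers always coincide and nothing is lost.

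\subsection{Calibration matters only through disagreement}
\label{sec:dis}

Let $\dis(\A)=P(h(x)\ne h'(x))$, where $h,h'\sim\ha$ and $x$ are independent. The
same calculation can be made without assuming calibration (proof in
Appendix~\ref{app:dis}).

\begin{theorem}
\label{thm:dis}
For any training algorithm, with $\delta=\dis(\A)-\err(\A)$,
\begin{equation}
\label{eq:dis}
\frac{\err(\A)+(k-1)\delta}{nk}
\;\le\;\E_S\big[\Var_h(\err_S(h))\big]-\Big(1-\frac1n\Big)\Var_h(\err(h))
\;\le\;\frac{\err(\A)+\delta}{2n}.
\end{equation}
Class-wise calibration implies $\delta=0$. For every $k$ and $n$, each bound is
attained by a class-wise calibrated algorithm with positive error.
\end{theorem}

Thus the inequality of Theorem~\ref{thm:main} holds whenever $\delta\ge0$. For
$k=2$ the two bounds coincide, so the binary formula holds if and only if
$\delta=0$.

\section{Discussion}

The original proof calculates $v$ and $\err(\A)$ separately. For $k$ classes it
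arrives at $v=\E\sum_c q_c^2(1-q_c)$ and $\err(\A)=\E\sum_c q_c(1-q_c)$, and must
then compare a cubic with a quadratic on the simplex. We apply calibration only
to the accuracy $\E[q_y]$, and then subtract $\E[q_y^2]$ without evaluating it.
This leaves a sum of $k-1$ squares of numbers whose sum is known. The cubic, the
sorting and the case analysis all disappear, as does the separate binary proof.

The shortcut is also what weakens the hypothesis. The formula for the cubic tests
calibration against $q_c(1-q_c)$, while our proof needs only the single equation
$\delta=0$. When that equation is approximate, as it is for real networks,
Theorem~\ref{thm:dis} says how far the bounds move.

\appendix
\section{Proofs}

\begin{lemma}
\label{lem:expand}
For any training algorithm,
$\;\E_S[\Var_h(\err_S(h))]=v/n+(1-1/n)\Var_h(\err(h))$.
\end{lemma}

\begin{proof}
Let $Z_i=1\{h(x_i)\ne y_i\}-(1-q_{y_i}(x_i))$, so that the left side is
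$\E[(\frac1n\sum_i Z_i)^2]$. Given $(x_i,y_i)$, the variable $Z_i$ is a centered
Bernoulli, so $\E[Z_i^2]=v$. Given $h$, the $Z_i$ are independent with mean
$\err(h)-\err(\A)$, so $\E[Z_iZ_j]=\Var_h(\err(h))$ for $i\ne j$. The square has
$n$ terms of the first kind and $n(n-1)$ of the second.
\end{proof}

\subsection{Theorem 1}
\label{app:main}

\begin{apptheorem}
Class-wise calibration implies inequality~\eqref{eq:main}, with equality when
$k=2$.
\end{apptheorem}

\begin{proof}
By Lemma~\ref{lem:expand} we must show $kv\ge\err(\A)$, with equality when $k=2$.
Conditioning the $c$-th summand on $q_c$ and using calibration,
\begin{equation}
\label{eq:cal}
\E[q_y]=\sum_c\E\big[q_c\,1\{y=c\}\big]=\sum_c\E[q_c^2].
\end{equation}
Subtract $\E[q_y^2]$ from both sides, and apply Cauchy--Schwarz to the $k-1$
numbers $(q_c)_{c\ne y}$, whose sum is $1-q_y$:
\begin{equation}
\label{eq:cs}
v=\E\Big[\sum_{c\ne y}q_c^2\Big]\;\ge\;\frac{\E[(1-q_y)^2]}{k-1}
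=\frac{\err(\A)-v}{k-1}.
\end{equation}
The last step is $(1-q_y)^2=(1-q_y)-q_y(1-q_y)$. Rearranging gives
$kv\ge\err(\A)$. When $k=2$ the sum has one term and the inequality is an
equality.
\end{proof}

\subsection{Theorem 2}
\label{app:dis}

\begin{apptheorem}
Every training algorithm satisfies the bounds~\eqref{eq:dis}. Class-wise
calibration implies $\delta=0$, and for every $k$ and $n$ each bound is attained
by a class-wise calibrated algorithm with positive error.
\end{apptheorem}

\begin{proof}
Two runs agree on $x$ with probability $\sum_c q_c^2$. Therefore
$\delta=\E[q_y]-\sum_c\E[q_c^2]$, which vanishes under calibration by
Equation~\ref{eq:cal}. In general, subtracting $\E[q_y^2]$ as before gives
$v-\delta=\E\sum_{c\ne y}q_c^2$. This sum of squares lies between
$(1-q_y)^2/(k-1)$ and $(1-q_y)^2$, so
\[
\frac{\err(\A)-v}{k-1}\;\le\;v-\delta\;\le\;\err(\A)-v.
\]
Solving for $v$ gives $(\err(\A)+(k-1)\delta)/k\le v\le(\err(\A)+\delta)/2$, and
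Lemma~\ref{lem:expand} turns this into~\eqref{eq:dis}.

For attainment we use random guessing, as in the ``hard'' examples discussed by
\citet{jiang2022}. Let $\mathcal X$ be one point and let $2\le m\le k$. Take $y$
and $h(x)$ independent and uniform on $\{1,\dots,m\}$. This algorithm is
class-wise calibrated and has $q_y=1/m$, so $\err(\A)=1-1/m$ and $v=\err(\A)/m$.
The choice $m=k$ attains the lower bound, and $m=2$ attains the upper bound.
\end{proof}

\subsection{The remaining theorems of \citet{jordan2024}}

The first two theorems of that paper do not involve calibration, and both can be
read off from Lemma~\ref{lem:expand}.

The first states that $\E_S[\Var_h(\err_S(h))]\ge\Var_h(\err(h))$. It follows
because Jensen's inequality gives
$v=\E[Z_1^2]\ge\E[(\E[Z_1\mid h])^2]=\Var_h(\err(h))$.

The second states that, for $n\ge2$,
\[
\hat\sigma_S^2=\frac{n}{n-1}\Big(\Var_h(\err_S(h))
-\frac1{n^2}\sum_{i=1}^n\Var_h\big(1\{h(x_i)\ne y_i\}\big)\Big)
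\]
is an unbiased estimator of $\Var_h(\err(h))$. It follows because the subtracted
term has mean $v/n$.

\end{document}
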